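# A SHORT PROOF OF CALVIN'S LIMIT THEOREM FOR GRID SEARCH IN GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A uniform grid with a random phase is among the simplest methods for approximating the maximum of a function on the circle. Calvin (1994) found the limiting distribution of its normalized error when the near-optimal sets are arcs of regularly varying length. We prove this theorem by drawing the phase from a near-optimal set. The phase is then the best observation point, and the conclusion reduces to the hypothesis of regular variation. Under the same assumptions we obtain the limiting ratio of the expected errors of random search and grid search. We also show that a unique maximizer and regular variation imply the arc property for infinitely differentiable functions, but not for any finite degree of smoothness.

## 1 INTRODUCTION

Suppose that the maximum of a continuous periodic function is to be estimated from $n$ observations, all placed before any value is seen. The *uniform grid* algorithm spaces the observations equally, and the *random* algorithm draws them independently from the uniform distribution. The main theorem of Calvin (1994), his Theorem 1, is the limit law for the normalized error of the grid. He compares it with the Weibull law for the random algorithm. His paper also quotes two results on Brownian motion from earlier work, which we do not revisit.

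Calvin's proof is already brief. It finds the probability that the grid meets each small near-optimal set, distinguishing sets shorter than the mesh from longer ones, and then rescales and takes limits in the two cases. Our purpose is to dispense with that calculation. With a suitable choice of phase the best of the $n$ sites is known in advance, and the error is the value of a fixed function at one uniformly distributed point.

Random shifts of a lattice go back to Cranley and Patterson (1976). That the shift may be confined to one cell of the lattice is standard in numerical integration; see L'Ecuyer, Munger and Tuffin (2010). The step taken here is to use a level set of the objective function as the cell. We know of no earlier proof of the theorem along these lines.

Section 2 sets up the notation. Section 3 proves the limit theorems and checks their assumptions for smooth functions, and Section 4 examines what happens with less smoothness.

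## 2 BACKGROUND

Let $\mathcal T$ be the circle $[0,1)$ with addition modulo 1 and Lebesgue measure $\lambda$. For a continuous function $f$ on $\mathcal T$ with maximum $f^*$, put $h=f^*-f$. Observing $f$ at $t_1,\dots,t_n$ leaves the error

$$\Delta_n=\min_{1\le i\le n}h(t_i). \tag{1}$$

We write $\Delta_n^G$ when the sites are

$$\theta,\quad \theta+1/n,\quad\dots,\quad \theta+(n-1)/n \tag{2}$$

with $\theta$ uniform on $\mathcal T$, and $\Delta_n^R$ when they are independent and uniform. The near-optimal sets, their measures and the normalizing constants are

$$L(t)=\{x:h(x)\le t\},\qquad G(t)=\lambda(L(t)),\qquad a_n=\min\{t\ge0:G(t)\ge1/n\}. \tag{3}$$

By continuity of $f$, $G(t)>0$ for $t>0$.

## 3 PROBABILITIES ON SMOOTH FUNCTIONS

Following Calvin, we hold $f$ fixed and let the sites be random. This also describes a fixed grid applied to a strictly stationary random function, because an independent uniform rotation changes neither the law of that function nor its $G$.

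Calvin's proof uses the following three properties.

**(A)** For some $\alpha>0$ and every $y>0$, $G(ty)/G(t)\to y^\alpha$ as $t\downarrow0$.

**(B)** $L(t)$ is an arc for all small $t$.

**(C)** $G(a_n)=1/n$ for all large $n$.

Property (A) is his assumption (10). It forces $G(0)=0$, since otherwise the ratio would tend to 1. Hence $a_n>0$ and $a_n\to0$. Property (C) is the sense in which he takes $a_n=G^{-1}(1/n)$, and we remove it in Section 4.

Calvin asserts (B) as a consequence of the uniqueness of the maximizer. Section 3.3 justifies this for infinitely differentiable $f$ satisfying (A). For less smooth functions both the assertion and the limit law can fail (Example 1), so we list (B) explicitly.

### 3.1 Uniform Grid Algorithm

**Theorem 1** (Calvin 1994) *If $f$ satisfies (A), (B) and (C), then*

$$P(\Delta_n^G/a_n\le y)\to\min(y^\alpha,1),\qquad y>0. \tag{4}$$

**Proof:** The grid depends on $\theta$ only modulo $1/n$, so we may draw $\theta$ uniformly from any arc of length $1/n$. For large $n$, choose the arc $L(a_n)$. The other sites almost surely fall outside it, so $\Delta_n^G=h(\theta)\le a_n$, and for $0<y\le1$,

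$$P(\Delta_n^G\le a_ny)=\frac{G(a_ny)}{G(a_n)}\to y^\alpha. \qquad\square$$

The proof identifies the grid error, in distribution, with the error of a single uniform observation conditioned to be at most $a_n$. This explains why (4) is, up to reflection, one of the generalized Pareto laws that govern threshold exceedances (Pickands 1975).

### 3.2 Random Algorithm

The companion result is classical; see de Haan (1981) for extreme value limits in random search. We include the usual one-line argument.

**Theorem 2** *If $f$ satisfies (A) and (C), then*

$$P(\Delta_n^R/a_n\le y)\to1-e^{-y^\alpha},\qquad y>0. \tag{5}$$

**Proof:** Since $nG(a_ny)\to y^\alpha$, independence gives $P(\Delta_n^R>a_ny)=(1-G(a_ny))^n\to e^{-y^\alpha}$. $\square$

This completes the proofs of the two limit theorems. The remaining results supplement them and are not needed for those proofs.

Calvin compares the algorithms through the means of the two limit laws. The expected errors themselves have the same limiting ratio.

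**Corollary 1** *If $f$ satisfies (A), (B) and (C), then*

$$\frac{E\Delta_n^R}{E\Delta_n^G}\to\Gamma\!\left(2+\frac1\alpha\right)=\frac{\alpha+1}{\alpha^2}\,\Gamma\!\left(\frac1\alpha\right). \tag{6}$$

**Proof:** Since $\Delta_n^G/a_n\le1$ for large $n$, bounded convergence gives

$$E\Delta_n^G/a_n\to\int_0^1(1-y^\alpha)\,dy=\frac{\alpha}{\alpha+1}.$$

For the random algorithm we derive a form of Potter's bound (see Bingham, Goldie and Teugels 1987). Let $H=\max h$. By (A) there is a $t_0\in(0,H]$ such that

$$G(2t)\ge2^{\alpha/2}G(t),\qquad 0<t\le t_0. \tag{7}$$

With $c=(t_0/(2H))^{\alpha/2}$, we claim that

$$G(ty)\ge cy^{\alpha/2}G(t),\qquad y\ge1,\quad 0<ty\le H. \tag{8}$$

Choose the integer $j$ with $2^j\le yt_0/H<2^{j+1}$, so that $cy^{\alpha/2}<2^{j\alpha/2}$. If $j<0$, monotonicity of $G$ gives (8). If $j\ge0$, then $2^jt\le\min(t_0,ty)$, and $j$ applications of (7) give (8).

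Taking $t=a_n$ and using $nG(a_n)\ge1$, we get

$$P(\Delta_n^R>a_ny)\le\exp(-cy^{\alpha/2}),\qquad y\ge1,$$

where the left side is zero if $a_ny>H$. By dominated convergence,

$$E\Delta_n^R/a_n\to\int_0^\infty e^{-y^\alpha}dy=\Gamma(1+1/\alpha).$$

Dividing the two limits gives (6). $\square$

### 3.3 Verification of the Assumptions

**Proposition 1** *Let $f$ have a unique global maximizer $x^*$. Suppose that either*

*(i) $f$ is $C^\infty$ near $x^*$ and satisfies (A), or*

*(ii) $f$ is $C^2$ near $x^*$ and $f''(x^*)<0$.*

*Then some derivative of $f$ at $x^*$ is nonzero. If $m\ge1$ is the least order of such a derivative, then (A), (B) and (C) hold, with $\alpha=1/m$.*

**Proof:** In case (ii), $m=2$. In case (i), iterating (7) gives $G(t)=O(t^{\alpha/2})$ as $t\downarrow0$. If every derivative of $h$ vanished at $x^*$, Taylor's theorem would give $h(x^*+u)\le|u|^k$ near $u=0$ for each $k$. Then $G(t)\ge2t^{1/k}$ for small $t$, which is impossible for $k>2/\alpha$. Thus $m$ exists.

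Since $x^*$ minimizes $h$, the order $m$ is even, and for some $b>0$,

$$h(x^*+u)\sim bu^m,\qquad h'(x^*+u)\sim mbu^{m-1}\qquad(u\to0).$$

On a small open arc about $x^*$, therefore, $h$ strictly decreases to zero and then strictly increases. Outside that arc $h$ has a positive minimum. For $t$ below this minimum, $L(t)$ is an arc and $h$ takes the value $t$ at most twice. This proves (B). It also shows that $G$ is continuous near zero with $G(0)=0$, which gives (C). Finally, $G(t)\sim2(t/b)^{1/m}$. $\square$

For these functions the ratio (6) equals $(m+1)!$. At a quadratic maximum this is Calvin's factor of 6.

## 4 PROBABILITIES ON NON-SMOOTH FUNCTIONS

Theorem 1 involves no derivatives, but for a function outside Proposition 1 either (B) or (C) may fail. Failure of (C), caused by jumps of $G$, does no harm.

**Proposition 2** *Theorems 1 and 2 and Corollary 1 remain true when (C) is deleted from their hypotheses.*

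**Proof:** For $0<r<1$ we have $G(ra_n)<1/n\le G(a_n)$, so

$$1\le nG(a_n)\le G(a_n)/G(ra_n)\to r^{-\alpha}.$$

Letting $r\uparrow1$ gives $nG(a_n)\to1$, and hence $nG(a_ny)\to y^\alpha$. This is all that Theorem 2 requires.

For Theorem 1, let $n$ be large. The set $\{h<a_n\}$ is an increasing union of arcs shorter than $1/n$, so it is an arc of length at most $1/n$. It lies in the arc $L(a_n)$, whose length is at least $1/n$. Draw $\theta$ uniformly from an arc of length $1/n$ between the two. Again $\Delta_n^G=h(\theta)\le a_n$ almost surely, and for $0<y<1$,

$$P(\Delta_n^G\le a_ny)=nG(a_ny)\to y^\alpha.$$

The proof of Corollary 1 is unchanged. $\square$

In contrast, (B) cannot be replaced by uniqueness of the maximizer at any finite degree of smoothness.

**Example 1** Fix $k\ge1$ and an even integer $p>2k$. Near zero let

$$h(x)=x^p\bigl(2+\sin(1/x)\bigr)^p,\qquad h(0)=0, \tag{9}$$

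and extend $h$ to be smooth and positive on the rest of the circle. Its $j$th derivative is $O(|x|^{p-2j})$. Hence $f=-h$ is $C^k$, and zero is its only maximizer. For small $s>0$,

$$[-s/3,s/3]\subset L(s^p)\subset[-s,s].$$

Let $U$ be uniform on a bounded interval $J$, and let $\Phi$ be an independent uniform angle. By the Riemann–Lebesgue lemma, the pair $(U,\ 1/(sU)\bmod2\pi)$ converges in distribution to $(U,\Phi)$ as $s\downarrow0$. Consequently

$$\frac{\lambda(L(s^p)\cap sJ)}{s}\to\int_J\rho(u)\,du,\qquad \rho(u)=P\bigl(|u|(2+\sin\Phi)\le1\bigr). \tag{10}$$

Note that $\rho>0$ on $(-1,1)$. With $J=[-1,1]$ we obtain

$$G(s^p)/s\to2E\bigl[(2+\sin\Phi)^{-1}\bigr]=2/\sqrt3,$$

so (A) holds with $\alpha=1/p$. Property (C) also holds, because (9) is analytic and nonconstant on each side of zero and so takes each value on a null set.

Now put $s=a_n^{1/p}$ and $B_n=L(a_n)\cap[0.9s,s]$. Since $1/(ns)\to2/\sqrt3\approx1.155$, for large $n$ we have

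$$B_n-1/n\subset[-s/3,0]\subset L(a_n)\setminus B_n.$$

A grid that meets $L(a_n)$ must therefore meet $L(a_n)\setminus B_n$. The union bound and (10) give

$$P(\Delta_n^G\le a_n)\le1-n\lambda(B_n)\to1-\frac{\sqrt3}{2}\int_{0.9}^1\rho(u)\,du<1.$$

Thus (4) fails at $y=1$, a continuity point of the proposed limit law. Rotating $f$ by a uniform amount gives a strictly stationary process for which (4) fails on every path. $\square$

## 5 CONCLUSIONS

When the best $1/n$ of the circle is an arc, a randomly shifted grid of $n$ points is equivalent to one uniform observation from that arc. Under regular variation, Calvin's limit law follows immediately, and the accompanying bound $\Delta_n^G\le a_n$ gives convergence of the normalized mean error of the grid.

The argument covers every function to which the original proof applies, including every infinitely differentiable function with a unique maximizer that satisfies (A). With only finitely many derivatives, a further condition such as (B) or a nondegenerate maximum is needed for the theorem to be true.
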